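# Rounding Flow Metrics with One Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Bornstein and Vempala used a single relaxation, *flow metrics*, to approximate four ordering problems on unweighted graphs with $n$ vertices. The ratios are $O(\log n)$ for minimum linear arrangement and interval graph completion, and $O(\log^2 n)$ for minimum cut linear arrangement and pathwidth. We give a short, self-contained proof of all four guarantees with one deterministic recursion. It solves the relaxation, cuts along every ball around one vertex whose boundary is at most a threshold, and recurses on the layers. One inequality then bounds both the sum and the maximum of the cuts in the resulting ordering. The proof uses no buckets, no separate rounding for the vertex problems and no balanced cuts.

## 1 Introduction

An ordering of the vertices of a graph defines a sequence of cuts, one for each prefix. A cut can be measured by the number of edges that leave the prefix, or by the number of vertices of the prefix that have a neighbor outside it. With the first measure, minimizing the sum of the cuts is *minimum linear arrangement*, and minimizing the largest cut is *minimum cut linear arrangement*. With the second, the two problems are *minimum interval graph completion* and *minimum pathwidth*.

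Recursive balanced partitioning gives $O(\log^2 n)$ approximations for such problems [3,11]. For the two sum problems, spreading metrics reduced the ratio to $O(\log n\log\log n)$ [6], and Rao and Richa [12] reduced it to $O(\log n)$. The main result of Bornstein and Vempala [4, Theorems 4.1–4.4] is that one relaxation of polynomial size gives $O(\log n)$ for both sum problems and $O(\log^2 n)$ for both maximum problems.

Their proof, following [12], forms integer distance levels, groups the levels into buckets by size, and cuts at the levels of the fullest bucket. A second version, which deletes vertices, handles interval completion. For each maximum problem, a complete run of one of these roundings is used only to find a balanced cut, and a second recursion is built on those cuts.

In this paper we obtain the same four guarantees from the same relaxation, with a different rule for cutting. The proof is simpler in three ways.

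- We cut at all radii where the boundary is at most a threshold $t$. A one-line average shows that a good threshold exists, so distances are not rounded and levels are not grouped.
- Edge cuts and vertex cuts are treated as one kind of object, and no vertex is deleted.
- The inequality that bounds the sum of the cuts also bounds their maximum, for the same ordering. The second recursion and the two min–max linear programs of [4] disappear.

The closest earlier argument is that of Rao and Richa [12]. We keep their idea of cutting along many concentric balls at once and paying with the length that is removed. Our averaging is a form of the familiar harmonic-sum argument for choosing a single threshold. Telescoping logarithms of volumes along a recursion goes back to Seymour [13]. For cutwidth, Anand [1] telescopes the logarithm of the optimum of a min-sum relaxation that is solved again on each piece. We use this potential too, and observe that the threshold cuts already decrease it enough.

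There are other routes to these ratios. For linear arrangement one can pass through the tree embedding theorem [7], as in [14, Section 8.7]. That route needs a hierarchy of partitions over all distance scales and a symmetric metric, and it leaves the other three problems to further arguments. Better ratios are known by more involved methods. Semidefinite programming gives $O(\sqrt{\log n}\log\log n)$ for linear arrangement [5,8], recently improved to $O(\sqrt{\log n})$ [9]. New metric decompositions give $\log^{1+o(1)}n$ [2] and $O(\log n)$ [1] for the maximum problems. We do not improve on these results.

Section 5 is independent of the rounding. It gives a short proof of the theorem of [4] that lifts spreading distances to flows, with a correction to one constant.

## 2 The relaxation for linear orderings

Let $V$ be a set of $n\ge2$ vertices. For each ordered pair of distinct vertices $u,v$, let $f^{u,v}$ be a nonnegative flow on the complete directed graph on $V$, conserved outside $\{u,v\}$. Let $g^{u,v}_w$ be the amount of this flow entering $w$, and put

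$$d(u,v)=\sum_{w\in V}g_w^{u,v},\qquad d(u,u)=0,\qquad b_w(u,v)=g_w^{u,v}+g_w^{v,u}.$$

**Definition 2.1** ([4]). *The directed distances $d$ form a* flow metric *if, for all distinct $u,v,w$,*

$$g_v^{u,v}+g_u^{v,u}=1,\tag{1}$$

$$b_w(u,v)+b_u(v,w)+b_v(w,u)=1,\tag{2}$$

$$d(u,w)\le d(u,v)+d(v,w).\tag{3}$$

Every ordering $\pi:V\to\{1,\dots,n\}$ gives a flow metric. Each vertex sends one unit to each later vertex, along the path through the vertices between them. Then $d(u,v)=\max\{0,\pi(v)-\pi(u)\}$, and (2) says that exactly one of any three vertices is in the middle.

The next lemma is the double count of [4, Theorem 2.2], with the endpoints included.

**Lemma 2.2.** *In a flow metric, every set $S$ of $k\ge2$ vertices contains $v,z$ with $d(v,z)\ge k/6$.*

**Proof.** Each pair in $S$ contributes one by (1), and each triple contributes one by (2), so

$$\sum_{\substack{u,v\in S\\u\ne v}}d(u,v)\ \ge\ \sum_{\substack{u,v\in S\\u\ne v}}\ \sum_{w\in S\setminus\{u\}}g_w^{u,v}\ =\ \binom k2+\binom k3\ =\ k(k-1)\,\frac{k+1}6 .$$

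The sum on the left has $k(k-1)$ terms. □

We describe all four objectives in the same terms. An *instance* $I$ consists of a nonempty set $S\subseteq V$ and a list of *stars* $(u,N)$, where $u\in S$ and $N\subseteq S\setminus\{u\}$. In the applications, $N$ is either one neighbor of $u$ or all of them.

A star *crosses* a set $P\subseteq S$ if $u\in P$ and $N\not\subseteq P$. Let $\operatorname{cut}(P)$ be the number of stars crossing $P$. In particular, $\operatorname{cut}(\emptyset)=\operatorname{cut}(S)=0$. The *total* of an ordering of $S$ is the sum of $\operatorname{cut}(P)$ over its prefixes $P$, and its *width* is the maximum.

The *length* of a star is $\max_{w\in N}d(u,w)$, or zero if $N$ is empty. Let $W(I)$ be the minimum sum of the lengths of the stars of $I$, over all flow metrics on $V$. This is a linear program of polynomial size, with one extra variable for each star. The flow metric is always defined on all of $V$, whatever $S$ is.

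Given an ordering of $S$, append $V\setminus S$ and take the resulting flow metric. The length of each star is then the number of prefixes it crosses. Hence every ordering of $S$ satisfies

$$W(I)\ \le\ \text{total}\ \le\ (|S|-1)\cdot\text{width}.\tag{4}$$

## 3 The rounding algorithm

Let $m\ge1$ be the number of stars in the input. Put $H_m=1+\frac12+\dots+\frac1m$ and $\alpha=12H_m$. A recursive call on a single vertex returns that vertex. A call on an instance $I$ with $|S|\ge2$ proceeds as follows.

**Algorithm**

1. Compute a flow metric $d$ attaining $W(I)$, and choose $v,z\in S$ maximizing $L=d(v,z)$.
2. For $0\le r<L$, let $B_r=\{x\in S:d(v,x)\le r\}$ and $c(r)=\operatorname{cut}(B_r)$. Define
$$\Gamma(j)=\int_{\{r\,:\,c(r)\le j\}}c(r)\,dr .$$
If $c$ takes the value zero, set $t=0$. Otherwise choose $t\in\{1,\dots,m\}$ maximizing $\Gamma(t)/t$.
3. Select all the balls $B_r$ with $c(r)\le t$. Together with $\emptyset$ and $S$, they form a chain $\emptyset=A_0\subsetneq A_1\subsetneq\dots\subsetneq A_p=S$.
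4. Form an instance $I_i$ on each layer $S_i=A_i\setminus A_{i-1}$. It receives the star $(u,N\cap S_i)$ for each star $(u,N)$ of $I$ with $u\in S_i$ and $N\subseteq A_i$. Order $I_1,\dots,I_p$ recursively and concatenate the results.

The analysis rests on one inequality.

**Lemma 3.1.** *In every call with $|S|\ge2$, we have $p\ge2$ and*

$$2t\,|S|\ \le\ \alpha\Big(W(I)-\sum_{i=1}^pW(I_i)\Big).\tag{5}$$

**Proof.** We first show that some ball is selected and that $tL\le H_m\Gamma(t)$. Both claims are clear if $t=0$. Otherwise $1\le c(r)\le m$ for all $r$. Let $T\in\{1,\dots,m\}$ be random, with $\Pr[T\ge j]=1/j$ for $1\le j\le m$. Then $\mathbb E\,T=H_m$, and

$$L=\int_0^Lc(r)\Pr[T\ge c(r)]\,dr=\mathbb E\,\Gamma(T)\le\frac{\Gamma(t)}t\,\mathbb E\,T=\frac{\Gamma(t)}t\,H_m .$$

Since $L>0$, this gives both claims. Every ball contains $v$ and misses $z$, so $p\ge2$.

A star $(u,N)$ crosses $B_r$ only if $d(v,u)\le r<d(v,w)$ for some $w\in N$. By (3), these radii lie in an interval no longer than the star. So the stars that cross a selected ball have total length at least $\Gamma(t)$.

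None of these stars is passed on in step 4, because a selected ball either misses $S_i$ or contains $A_i$. Every other star is passed on at most once, and its length does not increase. As $d$ is feasible for each $I_i$, we get $\sum_iW(I_i)\le W(I)-\Gamma(t)$.

Finally, $|S|\le6L$ by Lemma 2.2, so $2t|S|\le12tL\le\alpha\Gamma(t)$. □

**Theorem 3.2.** *Let $I_0$ be an instance on $V$ with $m\ge1$ stars, and let $\lambda$ be the minimum width of its orderings. The algorithm runs in deterministic polynomial time, and its ordering satisfies both*

$$\text{total}\le12H_m\cdot W(I_0)\qquad\text{and}\qquad\text{width}\le12H_m\ln n\cdot\lambda .$$

**Proof.** Since $p\ge2$, there are at most $n-1$ calls with $|S|\ge2$. Each solves one linear program and examines a step function $c$ with fewer than $n$ steps. The running time is therefore polynomial.

Consider a call on $I$, and a prefix $P$ of its output with $A_{i-1}\subsetneq P\subseteq A_i$. Let $(u,N)$ cross $P$. If $u\in A_{i-1}$, the star crosses $A_{i-1}$. If $N\not\subseteq A_i$, it crosses $A_i$. Otherwise it is passed to $I_i$, where it crosses the prefix $P\cap S_i$. Thus

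$$\operatorname{cut}_I(P)\le2t+\operatorname{cut}_{I_i}(P\cap S_i).\tag{6}$$

Both bounds now follow by induction on $|S|$. A single vertex has total and width zero.

*The total is at most $\alpha W(I)$.* Sum (6) over the nonempty prefixes. By induction and (5), the total is at most

$$2t|S|+\alpha\sum_iW(I_i)\le\alpha W(I).$$

*If $\lambda>0$, the width is at most $\alpha\lambda\ln(1+W(I)/\lambda)$.* An ordering of $I_0$ of width $\lambda$ restricts to an ordering of $I$ of width at most $\lambda$. So (4) gives $\lambda+W(I)\le\lambda|S|$. By (5) and the inequality $1-1/x\le\ln x$, for every $i$,

$$2t\ \le\ \alpha\lambda\,\frac{W(I)-W(I_i)}{\lambda+W(I)}\ \le\ \alpha\lambda\ln\frac{\lambda+W(I)}{\lambda+W(I_i)} .$$

Substituting this and the inductive bound for $I_i$ into (6) proves the claim.

For the input, $1+W(I_0)/\lambda\le n$, which gives the stated width. If $\lambda=0$, then $W(I_0)=0$ by (4), so the total and the width of the output are both zero. □

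Solving the relaxation again in each call is needed only for the width. For the total, one may keep any fixed flow metric throughout and read $W(I)$ as the sum of the lengths in that metric. The proof is unchanged.

## 4 Approximation guarantees

Let $G=(V,E)$ be a simple unweighted graph with at least one edge. By (4), $W(I_0)$ is at most the minimum total. It remains only to choose the stars.

### 4.1 Linear Arrangement and Cut Linear Arrangement

For each edge $uw$, take the two stars $(u,\{w\})$ and $(w,\{u\})$.

**Theorem 4.1.** *On these stars, the algorithm returns one ordering that is both an $O(\log n)$ approximation for minimum linear arrangement and an $O(\log^2n)$ approximation for minimum cut linear arrangement.*

**Proof.** Here $\operatorname{cut}(P)$ counts the edges with exactly one end in $P$. The total is $\sum_{uw\in E}|\pi(u)-\pi(w)|$, and the width is the largest edge cut at a prefix. Apply Theorem 3.2 with $m=2|E|<n^2$. □

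### 4.2 Interval Graph Completion and Pathwidth

For each vertex $u$, take the star $(u,N_G(u))$, where $N_G(u)$ is the set of neighbors of $u$. As in [4], the cost of an interval completion is the number of all edges of the interval supergraph.

**Theorem 4.2.** *On these stars, the algorithm returns one ordering that gives both an $O(\log n)$ approximation for minimum interval graph completion and an $O(\log^2n)$ approximation for minimum pathwidth.*

**Proof.** We recall why the minimum total equals the optimal completion cost. Given $\pi$, assign to $u$ the interval from $\pi(u)$ to the last position of a vertex in $N_G(u)\cup\{u\}$. These intervals define a supergraph of $G$. Counting each of its edges at the earlier end shows that its number of edges is the total of $\pi$.

Conversely, order any interval supergraph by left endpoints. If $uw\in E$ and $\pi(u)<\pi(x)\le\pi(w)$, then the interval of $u$ contains the left endpoint of $x$. So the total is at most the number of edges of that supergraph.

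The minimum width is the vertex separation number of $G$, which equals its pathwidth [10]. Apply Theorem 3.2 with $m=n$. □

The width in [4] is counted at a vertex rather than at a prefix. For each ordering, that count is at most ours and at least ours minus one. This changes the ratio by at most a factor of two, unless its optimum is zero. In that case $G$ is a disjoint union of paths and is trivial to order.

## 5 From spreading distances to flows

Theorem 5.2 of [4] approximates spreading distances by flows that need not satisfy (3). Its proof repeatedly reroutes flow among paths. Here we instead choose, for each triple, how much each vertex lies between the other two.

**Theorem 5.1.** *Let $K\ge1$, and let $\delta$ assign a number in $[1,n]$ to each unordered pair of distinct vertices. Suppose that $\sum_{w\in X}\delta(u,w)\ge|X|^2/K$ for all $u$ and all $X\subseteq V\setminus\{u\}$. Then there are flows satisfying (1) and (2) such that, for all $u\ne v$,*

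$$\tfrac13\,\delta(u,v)\le d(u,v)+d(v,u)\le K\,\delta(u,v).$$

*If the left side of (2) is only required to be at least one, then $\frac13$ can be replaced by $\frac12$.*

**Proof.** For a pair $u,v$, any values $b_w(u,v)\in[0,1]$, $w\ne u,v$, can be realized by flows satisfying (1). Send nothing from $v$ to $u$. From $u$ to $v$, send the average, over uniform $\theta\in(0,1]$, of a unit flow on a path with interior $\{w:b_w(u,v)\ge\theta\}$. Then

$$D(u,v):=d(u,v)+d(v,u)=1+\sum_{w\ne u,v}b_w(u,v).$$

Call $b_w(u,v)$ the *share* of the side $uv$ in the triple $\{u,v,w\}$. Constraint (2) asks that the three shares in each triple add up to one.

In every triple, mark one side of maximum $\delta$. The hypothesis, applied to $X=\{w\ne u:\delta(u,w)\le\delta(u,v)\}$, gives $|X|\le K\delta(u,v)$. Since $v\in X$, the side $uv$ is marked in at most $K\delta(u,v)-1$ triples.

Choose a number $a(e)\in[0,\frac13]$ for each pair $e$. In each triple, give each unmarked side $e$ the share $a(e)$, and give the remainder to the marked side. The choice $a\equiv\frac13$ makes $D\equiv(n+1)/3\ge\delta/3$. Among all choices with $D\ge\delta/3$, take one minimizing $\sum_ea(e)$.

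If $a(e)=0$, then $D(e)\le K\delta(e)$ by the count above. If $a(e)>0$, then $D(e)=\delta(e)/3$. Otherwise we could lower $a(e)$ slightly, since this decreases $D$ on no other pair.

For the last assertion, give each marked side the share one. Take the least $a(e)\in[0,1]$ with $D(e)\ge\delta(e)/2$, which exists because $a(e)=1$ gives $D(e)=n-1\ge n/2$. Again either $a(e)=0$ or $D(e)=\delta(e)/2$. □

The theorem in [4] is stated with the constant $\frac12$, but its proof does not verify (2). For flows that never enter their own source, such as those built there and here, equality in (2) rules out that constant. Indeed, the count in Lemma 2.2 is then exact for $S=V$, so the average of $D$ is $(n+1)/3$. The distances $\delta\equiv n$ satisfy the hypothesis, so no constant above $\frac13$ works for all $n$.

## 6 Further research

The bound on the width in Theorem 3.2 has two logarithmic factors, one from choosing the threshold and one from the decrease of $W$. By [1], a more elaborate decomposition needs only one. It would be interesting to know whether a better choice of the center $v$ lets the threshold recursion do the same.
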